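# DIMENSION DEPENDENCE OF THE FLUCTUATIONS OF THE STOCHASTIC TSP, WITH AN APPLICATION TO SELF-NORMALIZATION

Claude

*Autonomous unpublished manuscript*

AMS Subject classification: Primary: 60E15, 60D05; Secondary: 60G42, 90C27

Keywords: self-normalization, stochastic Traveling Salesman Problem, fluctuation lower bounds, Hardy inequality, hypercontractivity

**Abstract**

Let $T_n$ be the length of the shortest tour through $n$ independent uniform points of $[0,1]^d$. For $d\ge2$ and $n\ge d^{2d}$, we show that

$$c\,\frac{n^{1-2/d}}{d}\le Var(T_n)\le C\,\frac{n^{1-2/d}}{d}$$

with absolute constants $c,C>0$, and that the lower bound also holds in probability. The classical martingale bound for $d\ge3$ has $d$ in place of $1/d$. In the same range of $n$, we deduce limits on improving the self-normalized TSP inequality of de la Peña and Pang. The mean of their squared normalizer is the least possible up to an absolute constant. Every deterministic replacement loses a factor of order at least $d$, and every almost sure bound on it loses a factor of order at least $d^2$.

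## 1 Introduction

A self-normalized inequality measures the deviation of a martingale against its realized variation, while Azuma's inequality measures it against the largest possible variation. How much is gained depends on the example. A standard example is the stochastic Traveling Salesman Problem (TSP). Let $X_1,\dots,X_n$ be independent and uniform on $Q=[0,1]^d$, $d\ge2$, and let $T_n$ be the length of the shortest closed tour through them. Put $\mathscr F_i=\sigma\{X_1,\dots,X_i\}$ and

$$D_i=E[T_n|\mathscr F_i]-E[T_n|\mathscr F_{i-1}],\qquad V_n=Var(T_n)+\sum_{i=1}^n\big(D_i^2+E[D_i^2|\mathscr F_{i-1}]\big).$$

Theorem 5.1 of de la Peña and Pang (2009) gives, after omitting a numerical factor smaller than one,

$$P\Big(|T_n-E[T_n]|\ge x\sqrt{\tfrac32V_n}\Big)\le x^{-2/3}e^{-x^2/2},\qquad x>0. \tag{1.1}$$

No constant in (1.1) depends on $n$ or $d$. Their Remark 5.2 replaces $\frac32V_n$ by an almost sure upper bound $C(d,n)^2$. We ask whether a substantially smaller normalizer would do in (1.1), whether the random terms of $V_n$ can be dropped, and how much is lost in passing to $C(d,n)$. Since $E[V_n]=3Var(T_n)$, these questions require the order of the variance in both $n$ and $d$.

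For fixed $d$ the order is known. Steele (1981) and Rhee and Talagrand (1987, 1989) give

$$Var(T_n)\le C_d\,n^{1-2/d}; \tag{1.2}$$

see also Chapter 2 of Steele (1997). Rhee (1991) for $d=2$, and Chatterjee (2019, Theorem 2.3 of the arXiv version) for every $d\ge2$, show that there is $c_d>0$ such that, for all large $n$,

$$\inf_{y\in\mathbb R}P\big(|T_n-y|\ge c_d\,n^{1/2-1/d}\big)\ge c_d. \tag{1.3}$$

More recently, Su (2026) treats the limiting variance and the Gaussian limit in the plane, and D'Achille, Mattesini and Trevisan (2026) prove concentration for power-weighted tours in fixed dimension. The behavior of the mean for large $d$ is studied by Rhee (1992) and Cerf et al. (1997). For the variance, the martingale proof of (1.2) yields $C_d$ of order $d$, and we know of no earlier bound of smaller order that is uniform in $n$.

Here we show that, for $n\ge d^{2d}$, the variance has order

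$$v=v(n,d)=\frac{n^{1-2/d}}{d},$$

and that $T_n$ fluctuates on the scale $\sqrt v$ in probability (Theorem 2.1). This covers the classical limit $n\to\infty$ in every dimension. It follows that, in this range, the normalizer in (1.1) is optimal in mean up to an absolute constant, and no deterministic normalizer matches it uniformly in $d$ (Theorem 6.1).

The classical proof deletes a point and bounds the change in $T_n$ by a nearest-neighbor distance, of order $r\asymp\sqrt d\,n^{-1/d}$. However, every tour has exactly $n$ edges, and a typical edge of the optimal tour has length $r(1+O(1/d))$. To exploit this without knowing how the edges are correlated, we move points instead of deleting them. Each edge pulls its two endpoints with opposite unit forces, and these forces nearly cancel when tested against a symmetric function of the points.

The main result is stated in §2. The edge lengths are estimated in §3. The lower bound is proved in §4 and the upper bound in §5. In §6 we return to (1.1).

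## 2 Fluctuation Inequalities

Throughout, $c$ and $C$ are positive absolute constants whose values may change.

**Theorem 2.1.** *For all $d\ge2$, $n\ge d^{2d}$ and $y\in\mathbb R$,*

$$P\big(|T_n-y|\ge c\sqrt v\big)\ge c, \tag{2.1}$$

*and*

$$Var(T_n)\le Cv. \tag{2.2}$$

*In particular, $cv\le Var(T_n)\le Cv$.*

**Remark 2.1.** *Some restriction on $n$ is necessary. By the multivariate CLT and the delta method, $T_3-3\sqrt{d/6}$ has a nondegenerate normal limit as $d\to\infty$, so (2.2) fails for $n=3$. We do not claim that $d^{2d}$ is the best threshold.*

*Proof.* Propositions 4.1 and 5.1 prove the theorem for $d\ge d_0$, where $d_0$ is an absolute constant. For $d<d_0$, (1.2) gives (2.2), and (1.3) gives (2.1) for all but finitely many pairs $(n,d)$. For each remaining pair $T_n$ is nondegenerate, so it suffices to decrease $c$. $\square$

We now fix notation. The symbol $|\cdot|$ denotes a Euclidean or Hilbert space norm, which for matrices is the Hilbert–Schmidt norm. Let $B(x,\rho)$ be the closed ball in $\mathbb R^d$, let $\omega_d=\mathrm{vol}\,B(0,1)$, and put

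$$r=(n\omega_d)^{-1/d},\qquad \rho_s=re^{s/d}\quad(s\in\mathbb R).$$

A ball of radius $\rho_s$ has volume $e^s/n$. Stirling's formula, and the fact that $Q$ lies in a ball of radius $\sqrt d/2$, give for $n\ge d^{2d}$

$$c\sqrt d\,n^{-1/d}\le r\le\tfrac12\sqrt d\,n^{-1/d}\le\tfrac12d^{-3/2},\qquad cv\le \frac{nr^2}{d^2}\le v. \tag{2.3}$$

The function $T_n$ is symmetric and Lipschitz on $Q^n$. Different tours have lengths that are different analytic functions on the connected set of configurations of distinct points. Hence the edge set $\tau$ of the optimal tour is almost surely unique, and almost surely

$$\nabla_iT_n=\sum_{j:\,ij\in\tau}e_{ij},\qquad e_{ij}=\frac{X_i-X_j}{|X_i-X_j|}, \tag{2.4}$$

where $\nabla_i$ is the gradient in the $i$-th point. For $k\in\mathbb Z$, let $\tau_k$ be the set of edges of $\tau$ with length in $(\rho_{k-1},\rho_k]$.

In §§3–5 we assume that $d\ge d_0$ and $n\ge d^{2d}$, with $d_0$ sufficiently large.

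## 3 Inequalities for the Edges of the Tour

Let $\alpha(\rho)$ be the largest number of sample points whose pairwise distances all exceed $\rho$. The sequential argument in the next proof is a continuous version of the container argument of Kleitman and Winston (1982).

**Lemma 3.1.** *If $s\ge0$ and $\rho_s\le\sqrt d$, then $E[\alpha(\rho_s)]\le13ne^{-s/60}$.*

*Proof.* Write $\rho=\rho_s$. Suppose first that $s\le d/10$, and put $b=e^s/n$ and $\delta=e^{-2s/3}$.

The characteristic function of the uniform law on $B(0,\rho)$ is $\Gamma(\nu+1)(2/z)^\nu J_\nu(z)$, where $\nu=d/2$ and $z=\rho|\xi|$. The Bessel function satisfies $|J_\nu|\le1$ and is positive on $(0,\nu]$; see Watson (1944). So the characteristic function is at least

$$-\Gamma(\nu+1)(2/\nu)^\nu\ge-e^{-d/10}\ge-\delta/4.$$

Regard $Q$ as a subset of the torus of side $1+\rho$. This creates no new pairs at distance less than $\rho$, and the torus has volume at most 2 by (2.3). Parseval's identity shows that every measurable $A\subset Q$ with $\mathrm{vol}(A)\ge\delta$ satisfies

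$$\frac1b\int_A\mathrm{vol}(A\cap B(x,\rho))\,dx\ge\frac{\mathrm{vol}(A)^2}2-\frac\delta4\mathrm{vol}(A)\ge\frac\delta4\mathrm{vol}(A). \tag{3.1}$$

Define the sets

$$A_j=Q\setminus\bigcup_{i<j}B(X_i,\rho),\qquad A_j^*=\{x\in A_j:\mathrm{vol}(A_j\cap B(x,\rho))<\delta b/4\}.$$

They are determined by $X_1,\dots,X_{j-1}$. Also $\mathrm{vol}(A_j^*)<\delta$, since otherwise $A=A_j^*$ would contradict (3.1).

Let $12ne^{-s/3}\le m\le n$, and suppose that $X_1,\dots,X_m$ have pairwise distances greater than $\rho$. Then $X_j\in A_j$ for every $j\le m$. Each index with $X_j\notin A_j^*$ removes volume at least $\delta b/4$ from $A_j$, so there are at most $4/(\delta b)\le m/3$ such indices. Thus $X_j\in A_j^*$ for at least $m/2$ indices, an event of probability at most $2^m\delta^{m/2}$. A union bound gives

$$P(\alpha(\rho)\ge m)\le(en/m)^m(2e^{-s/3})^m\le2^{-m}.$$

Hence $E[\alpha(\rho)]\le12ne^{-s/3}+1\le13ne^{-s/3}$.

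For $d/10\le s\le2d$, monotonicity gives $E[\alpha(\rho)]\le13ne^{-d/30}\le13ne^{-s/60}$.

Finally, let $s\ge2d$ and $z=r/\rho=e^{-s/d}\le e^{-2}$. Packing balls of radius $\rho/2$ into a cube of side $1+\rho$ gives $\alpha(\rho)\le n(2z+2r)^d$. By (2.3), $r^2=rz\rho\le z/d$. Therefore $2z+2r\le\sqrt z\,(2/e+2/\sqrt d)\le\sqrt z$, and $\alpha(\rho)\le ne^{-s/2}$. $\square$

**Lemma 3.2.** *For every $k\in\mathbb Z$, $E[\#\tau_k]\le Cne^{-|k|/60}$.*

*Proof.* For $k\le1$, counting all pairs gives $E[\#\tau_k]\le ne^k/2$. For larger $k$ we first show that

$$\sum_{ij\in\tau}(|X_i-X_j|-\rho)_+\le\int_\rho^{\sqrt d}\alpha(u)\,du,\qquad 0<\rho\le\sqrt d. \tag{3.2}$$

Suppose that $N\ge1$ edges are longer than $\rho$. Deleting them leaves $N$ paths, some possibly single points. Repeatedly add the shortest segment between ends of two different paths, and close the last path into a tour. This adds $N$ edges.

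At most $\alpha(u)$ of the new edges are longer than $u$. Indeed, when the first such edge is about to be added, choose one end of each current path. These points have pairwise distances greater than $u$, and their number equals the number of edges still to be added.

The new edges therefore have total length at most $N\rho+\int_\rho^{\sqrt d}\alpha(u)\,du$. Optimality of $\tau$ gives (3.2).

Now let $k\ge2$. We may assume $\rho_{k-1}<\sqrt d$, as otherwise $\tau_k$ is empty. Since $\rho_{k-1}-\rho_{k-2}\ge\rho_{k-2}/d$, (3.2) and Lemma 3.1 give

$$\frac{\rho_{k-2}}dE[\#\tau_k]\le13n\int_{k-2}^\infty e^{-s/60}\,\frac{\rho_s}d\,ds\le Cn\,\frac{\rho_{k-2}}d\,e^{-k/60}.\qquad\square$$

**Remark 3.1.** *Summing over $k$ gives $E|T_n-nr|\le Cnr/d$, in agreement with formula (15) of Cerf et al. (1997) for the mean. The fluctuations in Theorem 2.1 are smaller than this bound by a factor $\sqrt n$.*

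## 4 Inequalities for the Concentration Function

Rhee (1991) and Chatterjee (2019) obtain lower bounds from a small perturbation of the sample that shifts $T_n$. We use an infinitesimal form of this idea, as in the Cramér–Rao inequality. Our perturbation pushes apart pairs of points at distance $r(1+O(1/d))$.

**Proposition 4.1.** *For $d\ge d_0$, $n\ge d^{2d}$ and $y\in\mathbb R$, we have $P(|T_n-y|\le c\sqrt v)\le1/2$.*

*Proof.* Let $m$ be a positive integer, to be fixed independently of $n$ and $d$. Choose a smooth $\psi:\mathbb R\to[0,1]$ that equals 1 on $[-m,m]$, vanishes outside $[-m-2,m+2]$, and satisfies $|\psi'|\le1$. Set

$$W(u)=\psi\big(d\log(|u|/r)\big)\frac u{|u|},\qquad R=\rho_{m+2}.$$

If $d_0$ is large in terms of $m$, then $r/2\le|u|\le R\le2r$ on the support of $W$. Since $\mathrm{div}\,W=(d\psi'+(d-1)\psi)/|u|$, we have $|\mathrm{div}\,W|\le4d/r$.

Let $\chi_{ij}$ be the indicator that $(X_i+X_j)/2\in[R,1-R]^d$, and define

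$$S=\sum_{i<j}\chi_{ij}W(X_i-X_j)\cdot(\nabla_iT_n-\nabla_jT_n),\qquad L=\sum_{i<j}\chi_{ij}\,\mathrm{div}\,W(X_i-X_j).$$

For each pair, fix its midpoint and the other points, and integrate by parts in $X_i-X_j$. The factor $\chi_{ij}$ ensures that there is no boundary term. For $\phi\in C^1(\mathbb R)$ we obtain

$$E[\phi'(T_n)S]=-2E[\phi(T_n)L]. \tag{4.1}$$

In the same way, each summand of $L$ has mean zero. Summands indexed by disjoint pairs are independent. One summand is nonzero with probability at most $e^{m+2}/n$, and two summands sharing exactly one index are both nonzero with probability at most $e^{2m+4}/n^2$. Hence

$$E[L^2]\le Ce^{2m}n(d/r)^2. \tag{4.2}$$

Next we show that $S$ is close to $2n$. Since $W$ is odd, (2.4) gives

$$S=\sum_i\ \sum_{l:\,il\in\tau}\ \sum_{j\ne i}\chi_{ij}W(X_i-X_j)\cdot e_{il}=S'+S'',$$

where $S'=2\sum_{ij\in\tau}\chi_{ij}|W(X_i-X_j)|$ collects the terms with $j=l$.

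An edge of length at most $R$ with $\chi_{ij}=0$ has both endpoints within $2R$ of $\partial Q$. The expected number of such tour edges is at most $4dRn\le4n/\sqrt d$. Together with Lemma 3.2, this gives

$$E|S'-2n|\le Cn(e^{-m/60}+d^{-1/2}).$$

Let $S_k''$ be the part of $S''$ with $il\in\tau_k$. Two independent uniform directions have mean absolute inner product at most $d^{-1/2}$. Summing over all triples of distinct indices, and integrating $X_j$ and $X_l$ over the full balls $B(X_i,R)$ and $B(X_i,\rho_k)$, we get

$$E|S_k''|\le ne^{m+2+k}d^{-1/2}.$$

On the other hand, the number $N_i$ of other points within distance $R$ of $X_i$ satisfies $E[N_i^2]\le Ce^{2m}$. The degrees in $\tau_k$ are at most 2, so the Cauchy–Schwarz inequality and Lemma 3.2 give

$$E|S_k''|\le\big(4E[\#\tau_k]\big)^{1/2}\Big(\sum_iE[N_i^2]\Big)^{1/2}\le Cne^me^{-|k|/120}.$$

Consequently,

$$\frac{E|S-2n|}n\le C(e^{-m/60}+d^{-1/2})+Ce^m\sum_{k\in\mathbb Z}\min\{e^kd^{-1/2},e^{-|k|/120}\}.$$

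The last series tends to zero as $d\to\infty$ by dominated convergence. Choose first $m$ and then $d_0$ so that $E|S-2n|\le n/4$.

For $h>0$ take $\phi(t)=h\arctan((t-y)/h)$. Then $|\phi|\le\pi h/2$, $0<\phi'\le1$, and $\phi'\ge1/2$ on $[y-h,y+h]$. By (4.1) and (4.2),

$$nP(|T_n-y|\le h)\le2nE[\phi'(T_n)]\le\frac n4+\pi hE|L|\le\frac n4+Ch\sqrt n\,\frac dr.$$

Take $h=c\sqrt n\,r/d$ and use (2.3). $\square$

## 5 Inequalities for the Variance

**Proposition 5.1.** *For $d\ge d_0$ and $n\ge d^{2d}$, we have $Var(T_n)\le Cnr^2/d^2\le Cv$.*

The proof solves a Poisson equation on $Q^n$ and integrates by parts. This is Hörmander's $L^2$ method, which Klartag (2009) and Barthe and Cordero-Erausquin (2013) combine with symmetries to bound variances. We need three analytic lemmas.

### 5.1 A Hardy Inequality

Put $\theta_k=(r/d)e^{2|k|/d}$, so that $\rho_k/d\le\theta_k$. The next lemma is a version for the cube of Hardy's inequality, whose constant in $\mathbb R^d$ has order $d^{-2}$. For Hardy inequalities applied to pairs in a particle system, see Hoffmann-Ostenhof et al. (2008).

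**Lemma 5.1.** *Let $h$ be a smooth function on $Q$ with values in a separable real Hilbert space and with $\int_Qh=0$. For $y\in Q$ and $k\in\mathbb Z$,*

$$\int_{Q\cap B(y,\rho_k)}|h|^2\le C\theta_k^2\int_Q|\nabla h|^2.$$

*Proof.* By summing over an orthonormal basis, we may assume that $h$ is real. For a Lipschitz function $f$ on $[0,1]$, $z\in[0,1]$ and $0<\ell\le1/6$, we claim that

$$\int_0^1f^2\le3\ell^{-2}\int_0^1(x-z)^2f(x)^2\,dx+8\ell^2\int_0^1(f')^2. \tag{5.1}$$

By reflection assume $z\le1/2$. If $|x-z|<\ell$, then $x+2\ell\in[z+\ell,1]$ and $f(x)^2\le2f(x+2\ell)^2+4\ell\int_0^1(f')^2$. Integrating over such $x$ gives

$$\int_0^1f^2\le3\int_{|x-z|\ge\ell}f^2+8\ell^2\int_0^1(f')^2,$$

which implies (5.1). Applying (5.1) in each coordinate and summing, we find for Lipschitz $f$ on $Q$ that

$$d\int_Qf^2\le3\ell^{-2}\int_Q|x-y|^2f^2+8\ell^2\int_Q|\nabla f|^2.$$

If $f$ vanishes outside $B(y,2\rho)$ and $\rho\le1$, we may take $\ell^2=24\rho^2/d$. This gives $\int_Qf^2\le384(\rho/d)^2\int_Q|\nabla f|^2$.

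Write $\mathcal D=\int_Q|\nabla h|^2$ and $I(\rho)=\rho^{-2}\int_{Q\cap B(y,\rho)}h^2$. Take $f(x)=h(x)\min\{1,(2-|x-y|/\rho)_+\}$ to get

$$I(\rho)\le768\,d^{-2}\big(\mathcal D+4I(2\rho)\big),\qquad\rho\le1.$$

For $\rho\ge1$, the Poincaré inequality on the cube gives $I(\rho)\le\mathcal D$. Induction over the intervals $[2^{-j-1},2^{-j}]$ then gives $I(\rho)\le3840\,d^{-2}\mathcal D\le\mathcal D$ for $\rho\le1$. This proves the lemma when $\rho_k\le1$.

If $\rho_k>1$, then $e^{k/d}>1/r\ge d$. Thus $\rho_k\le\theta_k$, and the bound $I(\rho_k)\le\mathcal D$ suffices. $\square$

### 5.2 Moment Bounds on a Ball

Let $\gamma_s$ be the law $\mathcal N(0,sI_d)$, let $Z$ have law $\gamma_1$, and let $P_sf(x)=E[f(x+\sqrt sZ)]$. Fix $\rho>0$, let $U$ be uniform on $B(0,\rho)$ and independent of $Z$, and put

$$q=480,\qquad a=\rho^2/d,\qquad t=2qa.$$

**Lemma 5.2.** *For $f\in L^2(\gamma_{t+a})$, we have $(E|P_tf(U)|^q)^{1/q}\le C\|f\|_{L^2(\gamma_{t+a})}$.*

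*Proof.* The density of $U$ with respect to $\gamma_a$ is $\varphi(|u|^2/a)$, where

$$\varphi(s)=\Gamma(d/2+1)(2/d)^{d/2}e^{s/2}\mathbf 1_{[0,d]}(s).$$

Stirling's formula gives $\int\varphi\le C\sqrt d$. Let $Y$ have law $\gamma_a$ and be independent of $Z$. The density of $U+\sqrt aZ$ with respect to $\gamma_{2a}$ at $w$ is

$$E\big[\varphi(|Y|^2/a)\,\big|\,Y+\sqrt aZ=w\big].$$

The conditional law of $Y$ is $\mathcal N(w/2,aI_d/2)$. Under it, $2|Y|^2/a$ is a $\chi^2_{d-1}$ variable plus an independent variable, so its density is at most $C/\sqrt d$. The conditional expectation is therefore at most $C$. By Jensen's inequality,

$$E|P_tf(U)|^q\le E|P_{t-a}f(U+\sqrt aZ)|^q\le C\int|P_{t-a}f|^q\,d\gamma_{2a}.$$

The hypercontractivity theorem of Nelson (1973) states that $f\mapsto E[f(\lambda\,\cdot+\sqrt{1-\lambda^2}Z)]$ is a contraction from $L^2(\gamma_1)$ to $L^q(\gamma_1)$ if $\lambda^2\le1/(q-1)$. Apply it to $f(\sqrt{t+a}\,\cdot)$ with $\lambda^2=2a/(t+a)$. $\square$

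A *cosine polynomial* is a finite linear combination of the functions $\prod_l\cos(\pi m_lx_l)$ with integers $m_l\ge0$. For a cosine polynomial $g$ on $\mathbb R^d$, define

$$\begin{aligned}
\Psi g(x,u)&=u\cdot\big(\nabla P_{2t}g(x+u)+\nabla P_{2t}g(x)-2\nabla g(x)\big),\\
\Xi g(x,w)&=w\cdot\big(\nabla P_tg(x+w)+\nabla P_{2t}g(x)-2\nabla g(x)\big)-t\Delta P_tg(x+w),\\
Mg(x)&=\|\Xi g(x,\cdot)\|_{L^2(\gamma_{t+a})}.
\end{aligned}$$

In $\Psi g$, only a smoothed copy of $g$ is evaluated at $x+u$. The smoothing disappears on symmetrization:

$$\Psi g(x,y-x)+\Psi g(y,x-y)=2(x-y)\cdot(\nabla g(x)-\nabla g(y)). \tag{5.2}$$

**Lemma 5.3.** *For every cosine polynomial $g$ and every $x$,*

$$E|\Psi g(x,U)|^q\le C\,Mg(x)^q. \tag{5.3}$$

*Moreover,*

$$\int_Q(Mg)^2\le C\min\Big\{t^2\int_Q(\Delta g)^2,\ t\int_Q|\nabla g|^2\Big\}. \tag{5.4}$$

*Proof.* Gaussian integration by parts gives $\Psi g(x,u)=E[\Xi g(x,u+\sqrt tZ)]$. So (5.3) follows from Lemma 5.2.

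For fixed $w$, the map $g\mapsto\Xi g(\cdot,w)$ multiplies $e^{i\xi\cdot x}$ by

$$\mathfrak m=i\zeta\big(e^{-b/2+i\zeta}+e^{-b}-2\big)+be^{-b/2+i\zeta},\qquad\zeta=w\cdot\xi,\quad b=t|\xi|^2.$$

We have $|\mathfrak m|\le|\zeta|\min\{4,|\zeta|+3b/2\}+be^{-b/2}$. Under $\gamma_{t+a}$, the variable $\zeta$ is centered normal with variance at most $2b$. Treating $b\le1$ and $b>1$ separately gives

$$\int|\mathfrak m|^2\,d\gamma_{t+a}\le C\min\{b^2,b\}.$$

Parseval's identity now yields (5.4) with $[-1,1]^d$ in place of $Q$. All three integrands are even in each coordinate, so (5.4) follows. $\square$

### 5.3 Proof of Proposition 5.1

Let $F$ be the orthogonal projection of $T_n-E[T_n]$ in $L^2(Q^n)$ onto the cosine polynomials in $nd$ variables with all $m_l\le N$. Write $E[F^2]=n\sigma^2$. Since $E[F^2]\to Var(T_n)$ as $N\to\infty$, it suffices to prove that $\sigma\le Cr/d$.

*Step 1: a sum over edges.* The function $F$ has mean zero and is symmetric in the $n$ points. Let $G$ be the mean-zero cosine polynomial with $-\sum_i\Delta_iG=F$. It is also symmetric. Expanding in cosines gives

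$$E[F^2]=\sum_iE[(\Delta_iG)^2]+\sum_{i\ne j}E|\nabla_i\nabla_jG|^2,$$

and hence

$$E[(\Delta_1G)^2]\le\sigma^2,\qquad(n-1)E|\nabla_1\nabla_2G|^2\le\sigma^2. \tag{5.5}$$

Define finite measures on $Q^n$ by

$$\mu_k(A)=(n-1)P\big((X_1,\dots,X_n)\in A,\ \{1,2\}\in\tau_k\big).$$

By Lemma 3.2, the mass of $\mu_k$ is $p_k=2E[\#\tau_k]/n\le Ce^{-|k|/60}$. Write $\|\cdot\|_k$ for the norm of $L^2(\mu_k)$.

The normal derivative of $G$ vanishes on the boundary of $Q^n$. Therefore $n\sigma^2=E[T_nF]=\sum_iE[\nabla_iT_n\cdot\nabla_iG]$. By (2.4) and symmetry,

$$2\sigma^2=\sum_{k\in\mathbb Z}A_k,\qquad A_k=\int e_{12}\cdot(\nabla_1G-\nabla_2G)\,d\mu_k. \tag{5.6}$$

We use three properties of $\mu_k$.

(a) It is invariant under the exchange of $X_1$ and $X_2$.

(b) Its density is at most $n\mathbf 1\{|X_1-X_2|\le\rho_k\}$.

(c) If $\Phi\ge0$ is symmetric in $X_2,\dots,X_n$, then $\int\Phi\,d\mu_k=E[\Phi\cdot\#\{j:1j\in\tau_k\}]\le2E[\Phi]$.

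*Step 2: integrating out one endpoint.* Let $E_2$ denote integration over $X_2$ alone. For a smooth Hilbert-valued function $H$ on $Q^n$, apply Lemma 5.1 in the second variable with $y=X_1$. By (b),

$$\|H-E_2H\|_k^2\le Cn\theta_k^2\,E|\nabla_2H|^2. \tag{5.7}$$

Define the cosine polynomial

$$g(x)=\int_QG(x,y,X_3,\dots,X_n)\,dy.$$

Its coefficients depend only on $X_3,\dots,X_n$, and $E_2\nabla_1G=\nabla g(X_1)$. By (5.7) and (5.5),

$$\|\nabla_1G-\nabla g(X_1)\|_k\le C\theta_k\sigma.$$

By (a), the same bound holds for $\nabla_2G-\nabla g(X_2)$. Take $\rho=\rho_k$ in §5.2. The Cauchy–Schwarz inequality, (5.2) and (a) give

$$\Big|A_k-\int\frac{\Psi g(X_1,X_2-X_1)}{|X_1-X_2|}\,d\mu_k\Big|\le C\theta_k\sigma\,p_k^{1/2}. \tag{5.8}$$

*Step 3: a bound on $Mg$.* Let $H=\Xi G(X_1,\cdot)$, where $\Xi$ acts on the first variable of $G$. This is a smooth function on $Q^n$ with values in $L^2(\gamma_{t+a})$. It is symmetric in $X_2,\dots,X_n$, and $|E_2H|=Mg(X_1)$ by linearity.

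By (c), the first bound in (5.4), and (5.5),

$$\|H\|_k^2\le2E|H|^2\le Ct^2\sigma^2.$$

Each component of $\nabla_2G$ is a cosine polynomial in the first variable. Applying the second bound in (5.4) to these components, and using (5.7) and (5.5), we get

$$\|H-E_2H\|_k^2\le Cn\theta_k^2\,t\,E|\nabla_1\nabla_2G|^2\le C\theta_k^2\,t\,\sigma^2.$$

Since $t=2q\rho_k^2/d$, we have $t\le C\rho_k\theta_k$ and $\sqrt t\le C\rho_k$. Hence

$$\|Mg(X_1)\|_k\le C\rho_k\theta_k\sigma. \tag{5.9}$$

*Step 4: summation.* Let $K=|\Psi g(X_1,X_2-X_1)|/Mg(X_1)$. If the denominator vanishes then so does the numerator, and we put $K=0$. Neither $g$ nor $Mg(X_1)$ depends on $X_2$. Integrating first over $X_2\in B(X_1,\rho_k)$, we obtain from (b) and (5.3)

$$\int K^q\,d\mu_k\le Cn\,\mathrm{vol}\,B(0,\rho_k)=Ce^k.$$

Also $|X_1-X_2|\ge\rho_k/2$ almost everywhere for $\mu_k$. By Hölder's inequality and (5.9), the integral in (5.8) has absolute value at most

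$$\frac2{\rho_k}\,\|Mg(X_1)\|_k\Big(\int K^q\,d\mu_k\Big)^{1/q}p_k^{1/2-1/q}\le C\theta_k\sigma\,e^{k/480}e^{-|k|/240}.$$

Thus $|A_k|\le C\theta_k\sigma e^{-|k|/480}$. For $d\ge1920$, (5.6) gives

$$2\sigma^2\le C\sigma\,\frac rd\sum_{k\in\mathbb Z}e^{2|k|/d-|k|/480}\le C\sigma\,\frac rd.$$

So $\sigma\le Cr/d$, as required. $\square$

## 6 Application to the Self-Normalized Inequality

Call a positive random variable $N$ *admissible* if

$$P\big(|T_n-E[T_n]|\ge x\sqrt N\big)\le2e^{-x^2/2}\qquad\text{for all }x>0. \tag{6.1}$$

Any $N$ that can replace $\frac32V_n$ in (1.1) is admissible, because (6.1) is trivial for $x\le1$ and weaker than (1.1) for $x\ge1$.

**Theorem 6.1.** *Let $d\ge2$ and $n\ge d^{2d}$. Then $cv\le E[V_n]\le Cv$, and the following hold.*

*(i) Every admissible random variable $N$ satisfies $E[N]\ge c\,E[V_n]$.*

*(ii) Every admissible constant $N$ satisfies $N\ge c\,d\,E[V_n]$.*

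*(iii) We have $\|V_n\|_\infty\ge c\,d^2E[V_n]$. If $d\ge3$, then also $\|V_n\|_\infty\le C\,d^2E[V_n]$.*

*Proof.* Since $E[V_n]=3Var(T_n)$, Theorem 2.1 gives the first assertion. It therefore suffices to prove (i)–(iii) with $v$ in place of $E[V_n]$.

For (i), let $c_0$ be the constant in (2.1), and choose $x_0$ with $2e^{-x_0^2/2}=c_0/2$. With probability at least $c_0/2$,

$$c_0\sqrt v\le|T_n-E[T_n]|<x_0\sqrt N.$$

Hence $E[N]\ge c_0^3v/(2x_0^2)$.

For (ii), the expected number of pairs at distance at most $r$ is at most $n/2$, so $E[T_n]\ge nr/2$. All the points lie in $[0,1/4]^d$ with probability $4^{-dn}$. Conditionally on this event, the tour length has the law of $T_n/4$. Markov's inequality gives

$$P\big(T_n\le\tfrac12E[T_n]\big)\ge\tfrac12\,4^{-dn}. \tag{6.2}$$

Comparing (6.2) with (6.1) and using (2.3), we find

$$N\ge\frac{(E[T_n])^2}{8(dn+1)\log4}\ge\frac{cnr^2}d\ge c\,d\,v.$$

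For (iii), on the event in (6.2) we have

$$V_n\ge\sum_iD_i^2\ge\frac{(T_n-E[T_n])^2}n\ge\frac{nr^2}{16}\ge c\,d^2v.$$

The upper bound is the classical estimate (Steele, 1997, §2.1) with its constant made explicit. Let $Y_i$ be the decrease in the optimal length when $X_i$ is deleted. Then $0\le Y_i\le2\min_{j\ne i}|X_i-X_j|$ and $D_i=E[Y_i|\mathscr F_i]-E[Y_i|\mathscr F_{i-1}]$. For $s\le1$, every point of $Q$ lies in a subcube of side $s$. So for $i<n$,

$$E[Y_i|\mathscr F_i]\le2\sqrt d\int_0^1e^{-(n-i)s^d}\,ds\le2\sqrt d\,(n-i)^{-1/d}.$$

Thus $\|D_i\|_\infty\le2\sqrt d\,\max\{n-i,1\}^{-1/d}$. For $d\ge3$ this gives

$$\|V_n\|_\infty\le3\sum_i\|D_i\|_\infty^2\le Cd\,n^{1-2/d}=Cd^2v.\qquad\square$$

**Remark 6.1.** *By (ii), there is no absolute constant $K$ such that (1.1) holds for all $n$ and $d$ with $K\,Var(T_n)$ in place of $V_n$. The random terms in the inequality of de la Peña and Pang therefore cannot be replaced by their means, even at the price of a constant factor.*

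**Remark 6.2.** *Let $d\ge3$ and $n\ge d^{2d}$. By (iii), the quantity $C(d,n)^2$ in Remark 5.2 of de la Peña and Pang (2009) exceeds the variance by a factor of at least $cd^2$, however well the individual differences are bounded. The least admissible constant lies between $cn^{1-2/d}$ and $Cd\,n^{1-2/d}$. We have not determined its order within this interval.*
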